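# Characterizing Finite Convergence of Binomial Square Based Bounds on Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard quadratic optimization problem asks for the minimum of a quadratic form on the unit simplex. Sağol and Yıldırım described the instances on which the linear programming bounds derived from Pólya's theorem are exact at a finite level. All of these instances have an optimal vertex. We extend their theorem to three stronger hierarchies, whose certificates may also contain monomial multiples of squared binomials: the DSOS linear programming hierarchy, a rational refinement of it, and the SDSOS second-order cone hierarchy. Four explicit conditions on the optimal solutions of minimal support are necessary and sufficient for finite convergence. Consequently, the second-order cone hierarchy converges finitely on every instance outside an algebraic hypersurface, and the rational linear programming hierarchy does so on every rational instance outside it. For the second-order cone hierarchy, the conditions also determine whether the error at level $r$ is eventually zero, decays geometrically, or stays above a positive multiple of $1/r^2$. The same classification holds for the corresponding relative entropy bounds.

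**Key words:** Standard quadratic optimization, copositive cone, Pólya's theorem, sums of binomial squares, finite convergence.

**AMS Subject Classifications:** 90C20, 90C05, 90C22, 90C26.

## 1 Introduction

For a real symmetric $n\times n$ matrix $Q$, the standard quadratic optimization problem is

$$\text{(StQP)}\qquad \nu(Q):=\min_{x\in\Delta_n}x^\top Qx,\qquad \Delta_n:=\{x\in\mathbb R^n_+:e^\top x=1\},\tag{1}$$

where $e$ is the all-ones vector. It contains the maximum stable set problem [17] and is therefore NP-hard. With $E=ee^\top$, the value $\nu(Q)$ is the largest $\lambda$ for which $Q-\lambda E$ is copositive. Every inner approximation of the copositive cone, or dually every outer approximation of the completely positive cone, thus gives a lower bound on $\nu(Q)$.

A basic sequence of such bounds comes from Pólya's theorem [4, 8]. The bound $l_r(Q)$ is the largest $\lambda$ for which $(e^\top x)^r x^\top(Q-\lambda E)x$ has nonnegative coefficients. Let $U=\{i:Q_{ii}=\nu(Q)\}$ and let $V$ be its complement. The main theorem of Sağol and Yıldırım [20, Theorem 5.1] states that $l_r(Q)=\nu(Q)$ for some $r$ if and only if

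- $U\ne\emptyset$, and $\nu(Q_{VV})>\nu(Q)$ if $V\neq\emptyset$;
- there are no $i\in U$ and distinct $j,k\in V$ with $Q_{ij}=Q_{ik}=\nu(Q)>Q_{jk}$.

In particular, a vertex must be optimal, so these instances are not dense when $n\ge2$. The upper bounds from rational grids, in contrast, become exact on every rational instance. Sağol and Yıldırım suggested looking for tighter polyhedral approximations.

Castle, Powers and Reznick [6] characterized the forms of any degree that admit Pólya certificates. The zero set of such a form in the simplex is a union of faces, so the restriction to optimal vertices persists. Semidefinite bounds behave much better. Nie [18], building on Marshall [16], proved generic finite convergence of Lasserre's hierarchy. Finite convergence of copositive sum-of-squares hierarchies was studied in [15, 22], and Baek and Vargas [2] proved the de Klerk–Pasechnik conjecture. Gökmen and Yıldırım [9] described the instances of (StQP) with an exact doubly nonnegative relaxation. All these relaxations use semidefinite blocks whose order grows with $n$.

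Between the two approaches lie the DSOS and SDSOS hierarchies of Ahmadi and Majumdar [1], which use only squares of binomials and lead to linear and second-order cone programs. The relative entropy certificates of Chandrasekaran and Shah [7], and the related circuit certificates of Iliman and de Wolff [12], generalize binomial squares. The general convergence theorems known to us for these hierarchies require strict positivity, and so do not give exactness. There are also negative results. For example, multiplying a quadratic form by a power of $\sum_i x_i^2$ produces a sum of binomial squares only if the form already is one [10]; see also [13].

In this paper, we describe finite convergence for four hierarchies at once: Pólya's hierarchy, DSOS, a rational refinement of DSOS, and SDSOS. For fixed $r$, each has size $O(n^{r+2})$. Our results are as follows.

1. Theorem 6.1 gives necessary and sufficient conditions for finite convergence, with no assumption on $Q$. For Pólya's hierarchy, it reduces to the theorem of [20].
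2. Theorem 6.2 determines when the SDSOS error is eventually zero, when it decays geometrically, and when it is at least a positive multiple of $1/r^2$. Relative entropy certificates with the same multiplier give the same three classes.
3. By Corollary 6.1, SDSOS converges finitely outside an explicit algebraic hypersurface, so semidefinite blocks of order two suffice for generic finite convergence. The rational hierarchy, which is polyhedral, converges finitely on all rational instances outside this hypersurface, and hence on a dense set.

We do not bound the level at which exactness occurs.

Section 2 defines the hierarchies, and Section 3 collects the tools and states the conditions. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 contains the main theorems and their consequences, and Section 7 lists open questions.

### 1.1 Notation

We write $\mathcal S$ for the real symmetric $n\times n$ matrices, $\mathcal Q$ for the rational ones, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1_A:=\sum_{i\in A}e_i$. Subvectors and submatrices are written $x_A$ and $M_{AB}$. For $\alpha\in\mathbb N^n$, we put $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_ix_i^{\alpha_i}$, with $0^0=1$. The positive rationals and reals are $\mathbb Q_{++}$ and $\mathbb R_{++}$. The optimal set of (1) is $\Omega(Q)$.

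## 2 Approximation Hierarchies

### 2.1 Bounds from Binomial Squares

Throughout, $\Gamma$ is one of the four sets

$$\emptyset,\qquad\{1\},\qquad\mathbb Q_{++},\qquad\mathbb R_{++}.$$

In superscripts, we abbreviate the last three by $1$, $\mathbb Q$ and $\mathbb R$. A *$\Gamma$-atom* is a positive multiple of a monomial or of a form

$$x^\gamma(x^\alpha-cx^\beta)^2,\qquad \alpha\ne\beta,\quad|\alpha|=|\beta|,\quad c\in\Gamma.\tag{2}$$

Put $\Gamma_r:=\{p/q:p,q\in\{1,\dots,r+1\}\}$ if $\Gamma=\mathbb Q_{++}$, and $\Gamma_r:=\Gamma$ otherwise. Let $\mathcal K_r^\Gamma$ consist of the matrices $A\in\mathcal S$ for which $(e^\top x)^rx^\top Ax$ is a sum, possibly empty, of atoms of degree $r+2$ with ratios $c\in\Gamma_r$. These cones consist of copositive matrices and increase with $r$. Define

$$l_r^\Gamma(Q):=\max\{\lambda:Q-\lambda E\in\mathcal K_r^\Gamma\},\qquad \mathcal L^\Gamma:=\{Q\in\mathcal S:l_r^\Gamma(Q)=\nu(Q)\text{ for some }r\}.\tag{3}$$

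For fixed $r$, there are $O(n^{r+2})$ triples $(\alpha,\beta,\gamma)$, since $|\alpha|+|\beta|+|\gamma|=r+2$. If $\Gamma\neq\mathbb R_{++}$, then (3) is a linear program. If $\Gamma=\mathbb R_{++}$, each triple contributes the closed cone

$$\{x^\gamma(ax^{2\alpha}-2tx^{\alpha+\beta}+bx^{2\beta}):a,b,t\ge0,\ t^2\le ab\},$$

so (3) is a second-order cone program. All these cones lie in the closed pointed cone of forms that are nonnegative on $\mathbb R^n_+$. Their sum is therefore closed, and the maximum in (3) is attained.

The choices $\{1\}$ and $\mathbb R_{++}$ give the $r$-DSOS and $r$-SDSOS bounds of [1]. To see this, substitute $x_i=y_i^2$ and average the certificates of [1] over sign changes of the variables $y_i$. The choice $\Gamma=\emptyset$ gives the bound studied in [20]:

$$l_r(Q)=l_r^\emptyset(Q)=\min_{z\in\mathbb N^n,\ |z|=r+2}\frac{z^\top Qz-\sum_iQ_{ii}z_i}{(r+1)(r+2)}.\tag{4}$$

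It satisfies $\nu(Q)-l_r(Q)=O(1/r)$ [4].

### 2.2 Relative Entropy Bounds

Let $l_r^*(Q)$ be the supremum of all $\lambda$ for which $(e^\top x)^rx^\top(Q-\lambda E)x$ is a sum of forms of degree $r+2$, each nonnegative on $\mathbb R^n_+$ and each with at most one negative coefficient. These are the SAGE certificates of [7], which can be found by relative entropy programming. Every atom is such a form, so

$$l_r(Q)\le l_r^1(Q)\le l_r^{\mathbb Q}(Q)\le l_r^{\mathbb R}(Q)\le l_r^*(Q)\le\nu(Q).\tag{5}$$

## 3 Preliminaries

### 3.1 Minimal Optimal Solutions

Given $Q$, we set

$$M:=Q-\nu(Q)E,\qquad f(x):=x^\top Mx.$$

Then $f\ge0$ on $\mathbb R^n_+$, and $\Omega(Q)$ is the zero set of $f$ in $\Delta_n$. An optimal solution $u$ is *minimal* if no optimal solution has its support properly contained in that of $u$. We associate with $u$ the index sets

$$S=S(u):=\{i:u_i>0\},\qquad T=T(u):=\{i:u_i=0,\ (Mu)_i=0\}.$$

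Thus $T$ records where strict complementarity fails. The next lemma is standard; see Hildebrand [11].

**Lemma 3.1** *Let $y\in\Omega(Q)$ have support $Z$.*

*(i) $My\ge0$, $(My)_Z=0$, and $M_{ZZ}$ is positive semidefinite.*

*(ii) If $y$ is minimal, then $y_Z$ spans the kernel of $M_{ZZ}$. In particular, a minimal optimal solution is determined by its support.*

*(iii) $y$ is a convex combination of minimal optimal solutions.*

**Proof.** Part (i) lists the optimality conditions for minimizing $f$ on $\mathbb R^n_+$. For (ii), suppose that a kernel vector $h$ is not parallel to $y_Z$. Moving from $y_Z$ along $h$ or $-h$ until a coordinate vanishes gives a nonzero nonnegative zero of $f$ with smaller support, a contradiction. For (iii), choose a minimal optimal solution $u$ with $S(u)\subseteq Z$. By (i), $M_{ZZ}u_Z=0$. Subtract from $y$ the largest multiple of $u$ that preserves nonnegativity, and use induction on $|Z|$. □

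Let $\mathcal D^\Gamma$ be the set of symmetric matrices, of any order, whose quadratic form is a sum of $\Gamma$-atoms. The quadratic atoms are the positive multiples of $x_j^2$, $x_jx_k$ and $(x_j-cx_k)^2$ with $c\in\Gamma$. For a symmetric matrix $A$, let $A^-$ be obtained by replacing its positive off-diagonal entries by zero. The following fact is essentially contained in [3].

**Lemma 3.2** *$A\in\mathcal D^{\mathbb R}$ if and only if $A^-$ is positive semidefinite. Every rational matrix in $\mathcal D^{\mathbb R}$ belongs to $\mathcal D^{\mathbb Q}$.*

**Proof.** If $A\in\mathcal D^{\mathbb R}$, then $A\ge P$ entrywise for a positive semidefinite matrix $P$ with nonpositive off-diagonal entries. Hence $A^-\ge P$ entrywise. With $\hat x_j=|x_j|$, we obtain $x^\top A^-x\ge\hat x^\top A^-\hat x\ge\hat x^\top P\hat x\ge0$.

Conversely, let $A^-$ be positive semidefinite. The Perron–Frobenius theorem, applied to each irreducible block, gives $w>0$ with $A^-w\ge0$. If $A$ is rational, this linear system has a rational solution. Both assertions now follow from

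$$x^\top A^-x=\sum_j\frac{(A^-w)_j}{w_j}x_j^2-\sum_{j<k}A^-_{jk}w_jw_k\Big(\frac{x_j}{w_j}-\frac{x_k}{w_k}\Big)^2.\qquad\square$$

### 3.2 The Four Conditions

The first three conditions are required at every minimal optimal solution $u$, with $S=S(u)$ and $T=T(u)$.

- **(C1)** $u_i/u_j\in\Gamma$ for all distinct $i,j\in S$.
- **(C2)** $M_{ST}=0$.
- **(C3)** $M_{TT}\in\mathcal D^\Gamma$.
- **(C4)** Distinct minimal optimal solutions have disjoint supports.

For the four choices of $\Gamma$, condition (C1) says that $u$ is, respectively, a vertex, the barycenter of a face, a rational point, or arbitrary. Conditions (C2) and (C3) are vacuous if $T=\emptyset$.

### 3.3 A Local Criterion

Let $R:=\mathbb R[x]/(e^\top x-1)$, and let $\mathcal M\subseteq R$ be the image of the set of sums of $\Gamma$-atoms. Multiplying atoms by powers of $e^\top x$ turns an identity in $R$ into an identity of forms. Hence

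$$Q\in\mathcal L^\Gamma\iff f\in\mathcal M.\tag{6}$$

Pólya's theorem [19] states that, if a form $s$ is positive on $\Delta_n$, then $(e^\top x)^rs$ has nonnegative coefficients for all large $r$. Consequently, $s\mathcal M\subseteq\mathcal M$ for every $s\in R$ that is positive on $\Delta_n$.

Given $h_1,\dots,h_p\in\mathcal M$, call $F\in R$ *locally positive at $y\in\Delta_n$* with respect to this list if

$$s_0F=\sum_{l=1}^ps_lh_l\quad\text{for some }s_0,\dots,s_p\in R\text{ that are all positive at }y.$$

This is an open condition on $y$. The next lemma is a version of a criterion of Schweighofer [21]; see also [5, 14]. We include its proof.

**Lemma 3.3** *(i) If $F(y)>0$ and $h_k(y)>0$ for some $k$, then $F$ is locally positive at $y$.*

*(ii) If $F$ belongs to the ideal $(h_1,\dots,h_p)$ and is locally positive at every point of $\Delta_n$, then $F\in\mathcal M$.*

**Proof.** For (i), use $h_kF=(F-\epsilon\sum_lh_l)h_k+\sum_l(\epsilon h_k)h_l$ with a small $\epsilon>0$.

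For (ii), write $F=\sum_lt_lh_l$. At a given point $y$, scale the local identity so that $s_0(y)=1$. Then

$$F=\sum_l\big(s_l+(1-s_0)t_l\big)h_l,$$

and these coefficients are positive near $y$. By compactness, we obtain finitely many identities $F=\sum_ls_{kl}h_l$ whose coefficients are positive on the respective members of an open cover of $\Delta_n$.

If $(\rho_k)$ is a continuous partition of unity subordinate to this cover, then $\sum_k\rho_ks_{kl}>0$ on $\Delta_n$ for each $l$. By the Weierstrass approximation theorem, the same holds for some polynomials $\rho_k$ with $\sum_k\rho_k=1$. Thus $F=\sum_l(\sum_k\rho_ks_{kl})h_l\in\mathcal M$ by Pólya's theorem. □

## 4 Necessary Conditions

In this section, $d:=r+2$ and $F_r:=(e^\top x)^rf$.

### 4.1 Lower Estimates for the Error

We consider vectors $y=(y_z)$ indexed by $z\in\mathbb N^n$ with $|z|=d$. For $p\in\mathbb R^n_+$, let $[p]$ be the vector with entries $p^z$. Call $y\ne0$ *admissible* if, for each index $\beta$, some nonnegative combination $y'$ of vectors $[p]$ satisfies $y'\le y$ and $y'_\beta=y_\beta$. We call $y'$ a *minorant at $\beta$*. Let $L_y$ be the linear functional on forms of degree $d$ given by $L_y(x^z)=y_z$.

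**Lemma 4.1** *If $y$ is admissible, then $\nu(Q)-l_r^*(Q)\ge-L_y(F_r)/L_y((e^\top x)^d)$.*

**Proof.** An admissible vector is nonnegative and nonzero, so the denominator is positive. Let $g$ be a form that is nonnegative on $\mathbb R^n_+$ and whose coefficients are nonnegative, except possibly that of $x^\beta$. For a minorant $y'$ at $\beta$, we have $L_y(g)\ge L_{y'}(g)\ge0$. If $\lambda$ is feasible in the definition of $l_r^*(Q)$, then $F_r+(\nu(Q)-\lambda)(e^\top x)^d$ is a sum of such forms. Apply $L_y$ to this sum. □

**Proposition 4.1** *If (C4) fails, there is $\theta>0$ such that $\nu(Q)-l_r^*(Q)\ge\theta^r$ for all $r\ge1$.*

**Proof.** Let $u\ne v$ be minimal optimal solutions with $Z:=S(u)\cap S(v)\ne\emptyset$. Let $\bar u$ agree with $u$ on $Z$ and vanish elsewhere. Since $Z$ is a proper subset of $S(u)$, minimality gives $f(\bar u)>0$. Put

$$\eta:=\big(\min_{i\in Z}v_i\big)^d,\qquad y:=[u]+[v]-\eta[\bar u].$$

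We have $\eta[\bar u]\le[u]$ and $\eta[\bar u]\le[v]$, so $y\ge[u]$ and $y\ge[v]$.

If $\beta$ is supported in $Z$, then $(1-\eta)[\bar u]+[v]$ is a minorant at $\beta$. Otherwise, $\bar u^\beta=0$ and at most one of $u^\beta,v^\beta$ is nonzero, so $[u]$ or $[v]$ is a minorant. Thus $y$ is admissible. Since $L_y(F_r)=-\eta(e^\top\bar u)^rf(\bar u)$ and $L_y((e^\top x)^d)\le2$, Lemma 4.1 gives the result. □

**Proposition 4.2** *Suppose that (C2) fails, or that (C3) fails for $\Gamma=\mathbb R_{++}$. Then there is $c>0$ such that $\nu(Q)-l_r^*(Q)\ge c/(r+2)^2$ for all $r$.*

**Proof.** Let $u$ be a minimal optimal solution at which the condition fails. In both cases, $\epsilon>0$ will be small and independent of $r$.

*Case 1: $M_{jS}\ne0$ for some $j\in T$.* Since $(Mu)_j=0$ and $e^\top u=1$, there is a vector $h$ supported in $S$ with $e^\top h=0$ and $(Mh)_j=-1$. Put $\eta=\epsilon/d$, $\delta=\epsilon^2/d$ and $v=u+\eta h$. For small $\epsilon$, we have $v\in\Delta_n$, and

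$$\tfrac12u^\alpha\le v^\alpha\le2u^\alpha$$

for all $\alpha$ supported in $S$ with $|\alpha|\le d$. For $z=\alpha+se_j$, with $\alpha$ supported in $S$, define

$$y_z:=\begin{cases}2\delta v^\alpha,&s=1,\\ 4^{|s-1|}\delta^su^\alpha,&s\ne1.\end{cases}$$

Set all other entries to zero; at those indices, the zero vector is a minorant. At indices with $s=0$, $s=1$ and $s\ge2$, minorants are given, respectively, by

$$4[u+(\delta/4)e_j],\qquad2[v+\delta e_j],\qquad\tfrac14[u+4\delta e_j].$$

Thus $y$ is admissible.

We have $F_r(u+te_j)=M_{jj}t^2(1+t)^r$. The coefficient of $t$ in $F_r(v+te_j)$ is $rf(v)+2(Mv)_j=r\eta^2f(h)-2\eta$. Therefore

$$L_y(F_r)=2\delta\big(r\eta^2f(h)-2\eta\big)+4M_{jj}\delta^2(1+4\delta)^r=\frac{-4\epsilon^3+O(\epsilon^4)}{d^2},$$

uniformly in $r$. Also $y\le4[u+4\delta e_j]$, so $L_y((e^\top x)^d)\le4(1+4\delta)^d$ is bounded. Lemma 4.1 applies.

*Case 2: $M_{TT}\notin\mathcal D^{\mathbb R}$.* By Lemma 3.2, there is a vector $w$ supported in $T$ with $w_T^\top M_{TT}^-w_T<0$. Taking absolute values, we may assume $w\ge0$. For $j,k\in T$, put $X_{jk}=0$ if $j\ne k$ and $M_{jk}>0$, and put $X_{jk}=w_jw_k$ otherwise. Then $\langle X,M_{TT}\rangle=w_T^\top M_{TT}^-w_T$. After scaling $w$, we have

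$$\langle E_{TT}+X,M_{TT}\rangle\le-1.$$

Let $W=\max\{1,\max_jw_j\}$, $K=2W^3$ and $\delta=\epsilon/d$. Write $z=\alpha+\zeta$, with $\alpha$ supported in $S$ and $\zeta$ supported in $T$, and let $s=|\zeta|$. Define

$$y_z:=\begin{cases}(1+X_{jk})\delta^2u^\alpha,&\zeta=e_j+e_k,\\ K^{|s-2|}\delta^su^\alpha,&s\ne2,\end{cases}$$

and set all other entries to zero.

The vectors $K^2[u+(\delta/K)\mathbf 1_T]$ and $K^{-2}[u+K\delta\mathbf 1_T]$ are minorants at indices with $s<2$ and $s>2$, respectively. At an index with $\zeta=e_j+e_k$ and $X_{jk}=0$, use $[u+\delta\mathbf 1_T]$. If $X_{jk}>0$, use

$$[u+\delta\mathbf 1_T]+[u+\delta w'],$$

where $w'$ agrees with $w$ on $\{j,k\}$ and vanishes elsewhere. This vector is at most $y$ because $w'_T(w'_T)^\top\le X$ entrywise and $1+W^s\le K^{|s-2|}$ for $s\ne2$. Thus $y$ is admissible.

For $t$ supported in $T$, we have $F_r(u+t)=(1+e^\top t)^rf(t)$. It follows that

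$$L_y(F_r)=\delta^2\Big(\langle E_{TT}+X,M_{TT}\rangle+\big((1+K\delta|T|)^r-1\big)f(\mathbf 1_T)\Big)\le-\frac{\delta^2}2$$

for small $\epsilon$. Finally, $y\le K^2[u+K\delta\mathbf 1_T]$, so $L_y((e^\top x)^d)$ is bounded. Lemma 4.1 applies again. □

### 4.2 The Role of the Ratios

**Proposition 4.3** *If $Q\in\mathcal L^\Gamma$, then (C1)–(C4) hold.*

**Proof.** Conditions (C2) and (C4) follow from (5) and Propositions 4.1 and 4.2. Write some $F_r$ as a sum of $\Gamma$-atoms, and fix a minimal optimal solution $u$. Each atom vanishes at $u$.

To prove (C1), set the variables outside $S$ to zero. No atom becomes a nonzero multiple of a monomial, since that would be positive at $u$. Hence

$$(e^\top x_S)^r\,x_S^\top M_{SS}x_S=\sum_l\lambda_lx^{\gamma_l}b_l^2,\qquad b_l=x^{\alpha_l}-c_lx^{\beta_l},$$

where $\lambda_l>0$, $c_l\in\Gamma$, all exponents are supported in $S$, and $b_l(u)=0$. Consider the system

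$$e^\top z=1,\qquad b_l(z)=0\ \text{ for all }l,\qquad z\in\mathbb C^S.$$

At any solution, the right-hand side of the preceding identity vanishes together with its gradient. Thus $M_{SS}z=0$, and Lemma 3.1(ii) gives $z=u_S$. So $u_S$ is the only solution.

If $\Gamma=\emptyset$, there are no binomials, and uniqueness forces $|S|=1$. If $\Gamma=\{1\}$, the barycenter is a solution and therefore equals $u_S$. If $\Gamma=\mathbb Q_{++}$, the system has rational coefficients. By the Nullstellensatz it has an algebraic solution, and all Galois conjugates of that solution are solutions too. Hence $u$ is rational. For $\Gamma=\mathbb R_{++}$, there is nothing to prove.

To prove (C3), substitute $x=u+t$ with $t$ supported in $T$. The atoms now sum to $(1+e^\top t)^rf(t)$, and each is nonnegative for $t\ge0$. Hence none has a term of degree less than two. Each becomes a nonnegative multiple of a monomial or of

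$$t^{\gamma_T}(t^{\alpha_T}-c't^{\beta_T})^2,\qquad\alpha_T\ne\beta_T,\qquad c'=c\,u_S^{\beta_S-\alpha_S}.$$

If $|\alpha_T|\ne|\beta_T|$, the lowest-degree part is a positive multiple of a monomial, so the quadratic part is either that term or zero. If $|\alpha_T|=|\beta_T|$, the expression is homogeneous and $|\alpha_S|=|\beta_S|$. Then $c'\in\Gamma$ by (C1), because a nonempty $\Gamma$ is a multiplicative group. In all cases, the quadratic part is zero or a $\Gamma$-atom. Comparing quadratic parts gives $M_{TT}\in\mathcal D^\Gamma$. □

## 5 Sufficient Conditions

### 5.1 Forms with a Single Zero

We first prove an analogue of Marshall's theorem [16] for binomial squares and a single zero. It holds in every degree. The key point is that binomials of high degree through a fixed point have a dense set of normal directions.

**Proposition 5.1** *Let $F$ be a form that is nonnegative on $\Delta_n$ and has exactly one zero $u$ there, with support $S$. Suppose that*

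- *$u_i/u_j\in\Gamma$ for all distinct $i,j\in S$;*
- *$\mu_i:=\partial_iF(u)>0$ for all $i\notin S$;*
- *$\nabla^2F(u)$ is positive definite on $H:=\{h:e^\top h=0,\ h_i=0\text{ for }i\notin S\}$.*

*Then $(e^\top x)^NF$ is a sum of $\Gamma$-atoms for all large $N$.*

**Proof.** For a nonzero $v\in H\cap\mathbb Z^n$, with positive and negative parts $v^+$ and $v^-$, define

$$b_v(x):=\frac{x^{v^+}}{u^{v^+}}-\frac{x^{v^-}}{u^{v^-}},\qquad\ell_v(h):=\sum_{i\in S}\frac{v_ih_i}{u_i}.$$

The first hypothesis shows that $b_v^2$ is a $\Gamma$-atom. On $H$, we have $b_v(u+h)=\ell_v(h)+O(\|h\|^2)$.

The formula for $\ell_v$ defines an isomorphism from $H$ to its dual, since $\ell_v(v)>0$ for $v\neq0$. Rational vectors are dense in $H$. Therefore the convex cone generated by the forms $\ell_v^2$, with $v$ integral, is dense in the cone of positive semidefinite forms on $H$. By convexity, it contains every positive definite form.

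Choose a finite set $B_0$ of nonzero integer vectors in $H$ that contains $e_i-e_j$ for all distinct $i,j\in S$, and whose forms $\ell_v^2$ span all quadratic forms on $H$. Apply the preceding observation to $\frac12h^\top\nabla^2F(u)h-\epsilon\sum_{v\in B_0}\ell_v(h)^2$ with a small $\epsilon>0$. We obtain a finite set $B\supseteq B_0$ and numbers $\lambda_v>0$ with

$$\tfrac12h^\top\nabla^2F(u)h=\sum_{v\in B}\lambda_v\ell_v(h)^2,\qquad h\in H.\tag{7}$$

If $|S|=1$, we take $B=\emptyset$.

In $R$, let $\mathfrak m$ be the ideal of the point $u$, and put

$$\mathfrak n:=(x_i:i\notin S),\qquad I:=\mathfrak n+(b_v^2:v\in B).$$

The ideal $\mathfrak m$ is generated by $\mathfrak n$ and the linear forms $b_{e_i-e_j}$. Hence $I$ contains a power of $\mathfrak m$. The spanning property gives $\mathfrak m^2\subseteq I+\mathfrak m^3$. Iterating this inclusion yields $\mathfrak m^2\subseteq I$.

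By homogeneity, $u$ minimizes $F$ on $\mathbb R^n_+$, so $\partial_iF(u)=0$ for $i\in S$. Thus

$$G:=F-\sum_{i\notin S}\mu_ix_i-\sum_{v\in B}\lambda_vb_v^2$$

belongs to $\mathfrak m^2$. By (7), its quadratic Taylor term at $u$ vanishes on $H$. Therefore $G\in\mathfrak m\mathfrak n+\mathfrak m^3\subseteq\mathfrak mI$.

It follows that $F$ is a combination of the listed generators of $I$ whose coefficients take the positive values $\mu_i$ and $\lambda_v$ at $u$. So $F\in I$, and $F$ is locally positive at $u$. At every other point of $\Delta_n$, both $F$ and some generator are positive. Lemma 3.3 gives $F\in\mathcal M$, and homogenization completes the proof. □

### 5.2 Arbitrary Optimal Sets

In this subsection, we assume (C1)–(C3). Let $u^1,\dots,u^q$ be the minimal optimal solutions. For $b=1,\dots,q$, put $S_b=S(u^b)$, $T_b=T(u^b)$, $J_b=S_b\cup T_b$, and

$$\sigma_b:=\sum_{j\in S_b}x_j,\qquad\phi_b:=\prod_{j\in S_b}x_j,\qquad f_b:=x_{S_b}^\top M_{S_bS_b}x_{S_b}.$$

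By Lemma 3.1 and (C1), Proposition 5.1 applies to $f_b$ in the variables $x_{S_b}$. Hence

$$\sigma_b^Nf_b\text{ is a sum of }\Gamma\text{-atoms for all large }N.\tag{8}$$

By (C3), the form $x_{T_b}^\top M_{T_bT_b}x_{T_b}$ is the sum of a finite family $K_b$ of quadratic $\Gamma$-atoms in the variables $x_{T_b}$. By (C2),

$$f=f_b+\sum_{k\in K_b}k+\sum_{i\notin J_b}m_{bi}x_i,\qquad m_{bi}:=2\sum_{j\in J_b}M_{ij}x_j+\sum_{j\notin J_b}M_{ij}x_j.\tag{9}$$

To combine these $q$ identities, we use the monomials that each of them can absorb. Let $I_b\subseteq\mathbb R[x]$ be the ideal generated by $K_b$ and the variables $x_i$ with $i\notin J_b$. Let $\mathfrak a$ be the ideal generated by the monomials that lie in every $I_b$.

**Lemma 5.1** *(i) $\phi_ax_i\in\mathfrak a$ whenever $i\notin J_a$.*

*(ii) Suppose that (C4) holds and $N$ is large. Then $\sigma_a^Nx_i\in\mathfrak a$ whenever $i\notin J_a$, and $x_j^N\in\mathfrak a$ whenever $j\notin\bigcup_aS_a$.*

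**Proof.** (i) Fix $b$. If $S_a\cup\{i\}\not\subseteq J_b$, then $\phi_ax_i\in I_b$ by definition. So assume $S_a\cup\{i\}\subseteq J_b$, which forces $a\ne b$.

Split $u^a$ into its parts supported in $S_b$ and in $T_b$. By (C2), the values of $f$ at these parts add up to $f(u^a)=0$, so both are zero. By minimality, one of the parts vanishes. Since $S_a\not\subseteq S_b$, we conclude that $S_a\subseteq T_b$. Moreover, $(u^a)^\top Mu^b=0$ and $Mu^a\ge0$, so $S_b\subseteq J_a$. Hence $i\in T_b$.

Because $(Mu^a)_i>0$, some $j\in S_a$ satisfies $M_{ij}>0$, and $j\ne i$. Squared binomials contribute only nonpositive off-diagonal entries. Therefore $K_b$ contains a positive multiple of $x_ix_j$, and $\phi_ax_i\in I_b$.

(ii) Let $z\in\mathbb C^n$ be a zero of $I_b$, and suppose that $z_j\ne0$ for some $j\notin S_b$. Then $j\in T_b$. Define $p_l=|z_l|$ for $l\in T_b$, and $p_l=0$ otherwise. All ratios in (2) are positive, so $p$ is a common zero of $K_b$. Thus $f(p)=0$. By Lemma 3.1(iii), there is an index $a'$ with $j\in S_{a'}$ and $\phi_{a'}(z)\ne0$.

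Consequently, if $j$ lies in none of the supports, then $x_j$ vanishes at every zero of $I_b$. If $j\in S_a$ and $a\ne b$, then (C4) gives $j\notin S_b$ and $a'=a$. In this case, $x_j$ vanishes at every zero of $I_b+(\phi_a)$. By the Nullstellensatz, there is $N_0$ such that $x_j^{N_0}\in I_b$ in the first case and $x_j^{N_0}\in I_b+(\phi_a)$ in the second.

In the second case, part (i) yields $x_j^{N_0}x_i\in I_b$ for $i\notin J_a$. This also holds for $b=a$, since $x_i\in I_a$. Finally, if $N\ge nN_0$, every monomial of $\sigma_a^N$ is divisible by $x_j^{N_0}$ for some $j\in S_a$. □

**Proposition 5.2** *Suppose that (C1)–(C3) hold.*

*(i) There is a polynomial $\psi$ with nonnegative coefficients, positive on $\Omega(Q)$, such that $\psi f\in\mathcal M$.*

*(ii) If (C4) also holds, then $f\in\mathcal M$.*

**Proof.** Fix a large $N$. Put $\tau_b=\sigma_b^N$ if (C4) holds, and $\tau_b=\phi_b\sigma_b^N$ otherwise. By (8) and Lemma 5.1, we have $\tau_bf_b\in\mathcal M$, and $\tau_bx_i\in\mathfrak a$ for $i\notin J_b$.

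Let $w_1,\dots,w_p$ be monomials generating $\mathfrak a$, where $p=0$ is allowed, and let $w=\sum_lw_l$. Since $w\in I_b$, there are polynomials $t_{bk}$ and $t'_{bi}$ with

$$w=\sum_{k\in K_b}t_{bk}\,k+\sum_{i\notin J_b}t'_{bi}\,x_i.$$

Choose $\epsilon>0$ so small that, for all $b$, $k\in K_b$ and $i\notin J_b$,

$$\epsilon t_{bk}<1\quad\text{and}\quad\epsilon t'_{bi}\le\tfrac2q(Mu^b)_i\qquad\text{on }\Delta_n.$$

By Pólya's theorem,

$$g_b:=\tau_b\Big(f_b+\sum_{k\in K_b}(1-\epsilon t_{bk})k\Big)\in\mathcal M.$$

Identity (9) becomes

$$\tau_bf=g_b+\epsilon\tau_bw+\sum_{i\notin J_b}(m_{bi}-\epsilon t'_{bi})\,\tau_bx_i.$$

Each polynomial $\tau_bx_i$ in this sum has nonnegative coefficients and lies in the monomial ideal $\mathfrak a$. Thus $\tau_bx_i=\sum_lc_{bil}w_l$ for polynomials $c_{bil}$ with nonnegative coefficients. We arrive at

$$\tau_bf=g_b+\sum_ls_{bl}w_l,\qquad s_{bl}:=\epsilon\tau_b+\sum_{i\notin J_b}(m_{bi}-\epsilon t'_{bi})c_{bil}.\tag{10}$$

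From now on, local positivity refers to the list $g_1,\dots,g_q,w_1,\dots,w_p$. We claim that $f$ is locally positive at every $y\in\Omega(Q)$.

Write $y$ as a convex combination of $u^1,\dots,u^q$, and choose $b$ whose weight is at least $1/q$. Then $\tau_b(y)>0$ and $My\ge\frac1qMu^b\geq0$. Since $y^\top My=0$, the support of $y$ lies in $J_b$. Hence, for $i\notin J_b$,

$$m_{bi}(y)=2(My)_i\ge\epsilon t'_{bi}(y).$$

It follows that $s_{bl}(y)>0$ for all $l$. To identity (10) for $b$, add a sufficiently small positive multiple of the identities for all other indices. In the resulting identity, the coefficients of $f$ and of all members of the list are positive at $y$. This proves the claim.

For (i), put $\psi=\sum_b\tau_b+Cw$ with $C>0$. By (10),

$$\psi f=\sum_bg_b+\sum_l\Big(Cf+\sum_bs_{bl}\Big)w_l.\tag{11}$$

Let $O$ be the set of points of $\Delta_n$ at which $f$ is locally positive and $\sum_b\tau_b>0$. It is relatively open, contains $\Omega(Q)$, and does not depend on $C$. On $O$, the product $\psi f$ is locally positive because $\psi>0$. On the compact set $\Delta_n\setminus O$, the form $f$ is bounded away from zero, so all coefficients in (11) are positive there for large $C$. Lemma 3.3(ii) gives $\psi f\in\mathcal M$.

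For (ii), condition (C4) gives

$$1=\sum_b\sigma_b+\sum_{j\notin\bigcup_bS_b}x_j\qquad\text{in }R.$$

Raising this identity to a high power and using Lemma 5.1(ii), we obtain $1\in(\tau_1,\dots,\tau_q,w_1,\dots,w_p)$. By (10), it follows that $f\in(g_1,\dots,g_q,w_1,\dots,w_p)$.

If $y\in\Delta_n\setminus\Omega(Q)$, then $f(y)>0$, so some member of the list is nonzero at $y$. It is positive there because it belongs to $\mathcal M$. By Lemma 3.3(i) and the claim, $f$ is locally positive on all of $\Delta_n$. Lemma 3.3(ii) gives $f\in\mathcal M$. □

### 5.3 Geometric Convergence

**Proposition 5.3** *If (C1)–(C3) hold, there is $\theta\in(0,1)$ such that $\nu(Q)-l_r^\Gamma(Q)\le\theta^r$ for all large $r$.*

**Proof.** Take $\psi$ from Proposition 5.2(i). After homogenizing and scaling, we may assume that $\psi$ is a form of degree $D\geq1$ and that both $\psi$ and $\omega:=(e^\top x)^D-\psi$ have nonnegative coefficients. In $R$, we have $\psi+\omega=1$.

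Choose $\rho>0$ with $\psi>\rho$ on $\Omega(Q)$. For small $\epsilon>0$, the polynomial $g:=f+\epsilon(\psi-\rho)$ is positive on $\Delta_n$, so $g\in\mathcal M$. For every $N\ge1$,

$$f=(1+\omega+\dots+\omega^{N-1})\psi f+\omega^Ng+\epsilon\omega^N(\rho-\psi).\tag{12}$$

The binomial theorem gives, in $R$,

$$\omega^N(\rho-\psi)+2^{-\rho N}=\sum_{j=0}^{2N}\left(\Big(\rho-\frac jN\Big)\binom Nj+2^{-\rho N}\binom{2N}j\right)\psi^j\omega^{2N-j}.$$

All coefficients on the right are nonnegative. Only the range $\rho N<j\le N$ needs checking, and there $\binom Nj\le2^{-j}\binom{2N}j\le2^{-\rho N}\binom{2N}j$.

Insert fixed representations of $\psi f$ and $g$ into (12). This expresses $f+\epsilon2^{-\rho N}$ as a sum of atoms of degree at most $2DN+O(1)$, whose ratios belong to a fixed finite subset of $\Gamma$. Homogenization gives a constant $r_0$ such that $\nu(Q)-l_r^\Gamma(Q)\le\epsilon2^{-\rho N}$ whenever $r\ge2DN+r_0$. □

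## 6 Descriptions of the Sets $\mathcal L^\Gamma$

### 6.1 Main Results

**Theorem 6.1** *Let $Q\in\mathcal S$, and let $\Gamma$ be $\emptyset$, $\{1\}$, $\mathbb Q_{++}$ or $\mathbb R_{++}$.*

1. *$Q\in\mathcal L^\Gamma$ if and only if (C1)–(C4) hold.*
2. *If (C1)–(C3) hold and (C4) fails, there are constants $0<\theta_1\le\theta_2<1$, depending on $Q$ and $\Gamma$, such that $\theta_1^r\le\nu(Q)-l_r^\Gamma(Q)\le\theta_2^r$ for all large $r$.*

**Proof.** The first part follows from Proposition 4.3, Proposition 5.2(ii) and (6). The second follows from Propositions 4.1 and 5.3 and (5). □

**Remark 1** For $\Gamma=\emptyset$, the first part is the theorem of [20]. Condition (C1) then says that all minimal optimal solutions are vertices. This holds exactly when no optimal solution is supported in $V$, and it implies (C2) and (C4). Condition (C3) says that $M_{jk}\ge0$ whenever $i\in U$ and $M_{ij}=M_{ik}=0$. The diagonal of $M$ and its rows indexed by $U$ are nonnegative, so only distinct $j,k\in V$ matter.

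For $\Gamma=\mathbb R_{++}$, condition (C1) is automatic, and Lemma 3.2 turns (C3) into an eigenvalue test. Call $Q$ *regular* if, at every minimal optimal solution, $M_{ST}=0$ and $M_{TT}^-$ is positive semidefinite.

**Theorem 6.2** *Let $Q\in\mathcal S$, and let $(\varepsilon_r)$ be either of the sequences $\nu(Q)-l_r^{\mathbb R}(Q)$ and $\nu(Q)-l_r^*(Q)$. The following statements hold, with constants depending on $Q$.*

1. *If $Q$ is regular and (C4) holds, then $\varepsilon_r=0$ for all large $r$.*
2. *If $Q$ is regular and (C4) fails, then $\varepsilon_r=\exp(-\Theta(r))$.*
3. *If $Q$ is not regular, there is $c>0$ such that $\varepsilon_r\ge c/(r+2)^2$ for all $r$.*

**Proof.** The upper estimates follow from Theorem 6.1 and (5). The lower estimates follow from Propositions 4.1 and 4.2, Lemma 3.2 and (5). □

**Example 6.1** Let $x^\top Q_tx=(x_1+x_2-2x_3)^2+t(x_1-x_2)^2$, with $0\le t<1$. For $t>0$, the only optimal solution is $e/3$. Thus $Q_t\in\mathcal L^1\setminus\mathcal L^\emptyset$. Nonlinear binomials are indispensable here. With linear binomials alone, comparing Hessians at $e/3$ would express the form as a nonnegative combination of the squares $(x_i-x_j)^2$. This is impossible because $(Q_t)_{12}=1-t>0$.

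For $t=0$, condition (C2) fails at $(2/3,0,1/3)^\top$. Since each cone $\mathcal K_r^\Gamma$ is closed, the level needed for exactness tends to infinity as $t\downarrow0$.

**Example 6.2** Let $G$ be a graph with adjacency matrix $A_G$ and stability number $\alpha(G)$. Let $Q=I+2A_G$, where $I$ is the identity matrix. The Motzkin–Straus identity $\nu(I+A_G)=1/\alpha(G)$ [17] gives

$$x^\top Qx\ge1/\alpha(G)+x^\top A_Gx,\qquad x\in\Delta_n.$$

Hence $\nu(Q)=1/\alpha(G)$, and the optimal solutions are the barycenters of the maximum stable sets. Every vertex outside a maximum stable set has a neighbor in it, so $T=\emptyset$ at each optimal solution.

By Theorem 6.1, the linear programming bounds $l_r^1(Q)$ converge at least geometrically for every graph, at a rate depending on the graph. They converge finitely exactly when the maximum stable sets are pairwise disjoint. In comparison, evaluating (4) at a nearly uniform vector on a maximum stable set gives

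$$\nu(Q)-l_r(Q)\ge\frac{1-1/\alpha(G)}{r+1}-O(r^{-2}).$$

**Example 6.3** The exponent two in Theorem 6.2 is attained. Let $n=4$ and

$$x^\top Qx=(x_1+x_2-x_3)^2+\tfrac14(x_1^2+x_2^2+x_3^2).$$

The only optimal solution is $e_4$, with $T=\{1,2,3\}$. The smallest eigenvalue of $M_{TT}^-$ is $5/4-\sqrt2<0$, so $Q$ is not regular. The numerator in (4) is a strictly convex quadratic function of $(z_1,z_2,z_3)$, and is therefore bounded below independently of $r$. Thus all the lower bounds in (5) have error $\Theta(r^{-2})$.

### 6.2 Relations Among Different Sets

Let $n\ge2$. Since $E$ has rank one, each nonempty index set $A$ determines polynomials $a_A$ and $b_A$ in the entries of $Q$ through

$$\det(Q-tE)_{AA}=a_A(Q)-t\,b_A(Q).$$

Let $\mathcal Z\subseteq\mathcal S$ be the set on which $a_Ab_B=a_Bb_A$ for some distinct nonempty sets $A$ and $B$. At the diagonal matrix with entries $Q_{ii}=2^{-i}$, the ratios $b_A/a_A=\sum_{i\in A}2^i$ are all distinct. Hence $\mathcal Z$ is the zero set of a nonzero polynomial. Its complement is open and dense and has full measure.

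**Corollary 6.1** *We have*

$$\mathcal S\setminus\mathcal Z\subseteq\mathcal L^{\mathbb R},\qquad\mathcal L^{\mathbb Q}\cap\mathcal Q=\mathcal L^{\mathbb R}\cap\mathcal Q.$$

*In particular, $\mathcal L^{\mathbb Q}$ contains $\mathcal Q\setminus\mathcal Z$ and is dense in $\mathcal S$.*

**Proof.** If $Q\notin\mathcal Z$, at most one principal submatrix of $M$ is singular. At a minimal optimal solution, the principal submatrices indexed by $S$ and by $S\cup\{j\}$, for $j\in T$, are all singular. Therefore there is only one minimal optimal solution, and it has $T=\emptyset$. By Lemma 3.1(iii), it is the only optimal solution. Theorem 6.1 gives $Q\in\mathcal L^{\mathbb R}$.

Now let $Q$ be rational and let $u$ be a minimal optimal solution. If $Q_{SS}v=te$ and $e^\top v=1$, then $t=u_S^\top Q_{SS}v=\nu(Q)$, and Lemma 3.1(ii) gives $v=u_S$. Thus $(u_S,\nu(Q))$ is the unique solution of a rational linear system, and is rational. By Lemma 3.2, the four conditions are then the same for $\mathbb Q_{++}$ and $\mathbb R_{++}$. □

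Every $Q\in\mathcal L^{\mathbb Q}$ has a rational optimal solution. On this dense set, the lower bounds $l_r^{\mathbb Q}(Q)$ therefore meet the grid upper bounds of [20] at a finite level. For polyhedral hierarchies, density cannot be strengthened to full measure.

**Proposition 6.1** *Let $\mathcal P_0,\mathcal P_1,\dots$ be polyhedral cones of copositive matrices. The instances $Q$ that have no optimal vertex and satisfy $Q-\nu(Q)E\in\bigcup_r\mathcal P_r$ form a set of measure zero.*

**Proof.** We may assume $Q\notin\mathcal Z$, so that the optimal solution $u$ is unique. Fix finitely many generators of each $\mathcal P_r$, and write $M$ as a positive combination of some generators of one cone. Then $u$ is the only common zero in $\Delta_n$ of their quadratic forms. Hence only countably many points $u$ can occur. Each has two distinct indices $i,j$ in its support, and $Q$ lies in the hyperplane $(Qu)_i=(Qu)_j$. □

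## 7 Concluding Remarks

We have extended the description of finite convergence in [20] from Pólya's hierarchy to three hierarchies based on binomial squares. Admitting these squares does not change the order of the size of a fixed level, but it removes the need for an optimal vertex. Rational ratios give linear programs that are eventually exact on a dense set of instances. Real ratios give second-order cone programs that are eventually exact almost everywhere.

Three questions remain open. First, our sufficiency proof uses compactness and gives no explicit level of exactness. Example 6.1 shows that no bound can depend on $n$ alone. Second, on instances that are not regular, we have only placed the second-order cone error between constant multiples of $r^{-2}$ and $r^{-1}$. Third, we do not know a comparable description for squares of polynomials with at most $k$ terms, for fixed $k\ge3$.
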